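# The Missing Minimizer: Posterior Limits for Bayesian Pairwise Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Where does a posterior over reward weights go when no single parameter fits a user's choices best? Bayesian Pairwise Merging (BPM) combines $L$ experts using the posterior mean of these weights. Its concentration theorem requires full-rank reward contrasts and a minimizer of the expected log-loss at a positive, finite temperature. We remove both requirements. For an arbitrary distribution of comparisons, we determine exactly which limits a full-support prior can produce. For BPM's Dirichlet–lognormal prior, we prove an almost-sure large deviation principle with an explicit rate function. It holds for every finite comparison pool, and also whenever the loss has a minimizer. Under complete or partial separation its speed is $\log\log n$. In this regime the posterior maximizes the margin for every pool if and only if the Dirichlet parameter exceeds $(L-2)/(L-1)$. At or below this threshold, it can converge to the consistent weight vector of *smallest* margin.

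## 1 Introduction

Pairwise choices are a convenient way to learn how a user trades off several rewards. BPM (Shen et al., 2026) fits a Bradley–Terry model with simplex weights $w$ and a temperature $\tau$, and merges reward-specialized experts using the posterior mean $\widehat w$. Its guarantee, Proposition 2 of that paper, states that the posterior concentrates almost surely at the minimizer of the expected log-loss. The comparisons must be i.i.d., their second-moment matrix must be positive definite, and the minimum must be attained with $0<\tau<\infty$.

Simple kinds of feedback violate these conditions. A user who always picks the response with the higher weighted reward is best fitted as $\tau\to0$. A user whose choices are unrelated to the rewards is best fitted as $\tau\to\infty$. Linearly dependent rewards break the rank condition. In each case many weight vectors can fit equally well, yet BPM returns one of them. We ask *which coefficients the posterior selects when the loss does not determine them*.

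Our approach is to compare the prior volumes of the regions where the likelihood is nearly maximal. The comparison has to be accurate to within a factor $(\log n)^{o(1)}$, because the temperature prior and the boundary behavior of the Dirichlet prior both contribute powers of $\log n$.

We make three contributions.

1. **The possible limits have an exact description.** Without rank or attainment conditions, we identify the set of limits that full-support priors can produce. This gives a necessary and sufficient condition for a prior-independent limit and contains the BPM theorem (§4.1).
2. **BPM's prior follows an explicit selection rule.** Our main theorem locates the posterior within this set and gives the exact exponent at which competing weights lose mass. It covers misspecification, rank deficiency, complete and partial separation, and uninformative feedback (§4.2).
3. **The rule has a sharp threshold.** We find the exact range of Dirichlet parameters that guarantees margin maximization. We also show how the temperature prior can remove posterior uncertainty that the data leave unresolved (§5).

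## 2 Related Work

**Posterior concentration under misspecification.** Concentration on minimizers of the expected log-loss goes back to Berk (1966). Shalizi (2009) treats near-minimizers and dependent data, and Kleijn and van der Vaart (2006) give rates. For convex losses, Miller (2021) proves concentration and asymptotic normality. Bochkina and Green (2014) and Brunel (2026) obtain limit laws at boundary minimizers. These limit laws require a unique finite minimizer, and the finite-sample theory of Chardon et al. (2024) for maximum likelihood is also centered on one. Our Theorem 1(a) is a compactified argument in Berk's tradition. Theorem 2 concerns selection *among* asymptotically optimal parameters, which these results do not address.

**Separation and margins.** Albert and Anderson (1984) characterize when the logistic likelihood has no maximizer. On separable data, regularization paths (Rosset et al., 2004) and gradient descent (Soudry et al., 2018) approach maximum-margin directions. Our split of the comparisons into two parts follows Ji and Telgarsky (2018). Bayesian analyses of separation study posterior moments and tails for a fixed sample (Ghosh et al., 2018; Karakuş and Eyüpoğlu, 2026), or a Gaussian prior of growing scale (Di Gennaro et al., 2026). We fix the prior and let the sample grow.

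**Volumes in singular models.** Marginal likelihoods of singular models are governed by a power of $n$ and a power of $\log n$ (Watanabe, 2009). Thresholds in a Dirichlet parameter are known for overfitted mixtures (Rousseau and Mengersen, 2011). For hyperplane arrangements, Kosta and Windisch (2024) express the two powers through ranks and chains of subspaces. Karakuş and Eyüpoğlu (2026) use power counting over coordinate sets, following Hepp (1966), to bound posterior tails up to logarithmic factors. Our volume estimates build on these ideas. Here the count must be carried out jointly at the scales $n^{-1/2}$ and $\log n$, and the power of the logarithm is needed exactly because it can change the limit.

## 3 Preference Inference without a Minimizer

### 3.1 Problem Formulation

**Pairwise feedback.** Comparison $i$ has a contrast $d_i\in[-1,1]^L$, with $L\ge2$, and a label $z_i\in\{-1,+1\}$. Put $x_i=z_id_i$. Let $\Delta$ be the probability simplex, $K=[0,\infty)^L$, and $|\cdot|$ the $\ell_1$ norm. We write $b=1/\tau$ and $\beta=bw\in K$, and call $w=\beta/|\beta|$ the direction of $\beta$. A prior $\Pi$ on $\Delta\times(0,\infty)$ gives the posterior
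$$
\Pi_n(d\beta)\propto e^{-F_n(\beta)}\,\Pi(d\beta),\qquad F_n(\beta)=\sum_{i=1}^n\ell(\beta^\top x_i),\qquad \ell(a)=\log(1+e^{-a}).
$$
The merge coefficients are the posterior mean $\widehat w$ of $w$. BPM also reports $U$, the average posterior standard deviation of the weights divided by its prior value.

**Assumption 1 (Sampling).** There is a law $P\ne\delta_0$ on $[-1,1]^L$ such that the law of each $x_i$ is absolutely continuous with respect to $P$ and, for every bounded Borel function $\varphi$,
$$
\sum_{i=1}^n\varphi(x_i)=n\,\mathbb E_P\varphi(x)+O\big(\sqrt{n\log\log n}\big)\quad\text{almost surely.}
$$

The law of the iterated logarithm gives this for i.i.d. comparisons. It also gives it for i.i.d. groups of bounded size, such as several comparisons that share an input. We do not assume that the Bradley–Terry model is correct.

**Optimal and consistent weights.** Define
$$
R(\beta)=\mathbb E\,\ell(\beta^\top x),\qquad M=\operatorname*{arg\,min}_K R,\qquad \Gamma=\{w\in\Delta: w^\top x\ge0\ \ P\text{-a.s.}\}.
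$$
The set $\Gamma$ consists of the *consistent* weights, which no choice contradicts. Either $M$ or $\Gamma$ may be empty.

**The BPM prior.** For $s,v>0$ and $m\in\mathbb R$, take independently
$$
w\sim\operatorname{Dir}(s\mathbf 1),\qquad \log b\sim\mathcal N(m,v).\tag{1}
$$
Shen et al. use $m=-\log2$ and $v=1$.

### 3.2 Decisive and Balanced Comparisons

Let $T=\{x:w^\top x=0\text{ for all }w\in\Gamma\}$. Call $x$ *balanced* if $x\in T$ and *decisive* otherwise.

**Assumption 2 (Finitely many decisive comparisons).** The decisive part of $P$ consists of a finite, possibly empty, set $S$ of atoms.

This holds for every *finite pool*, meaning every $P$ with finite support. It also holds, with $S=\emptyset$, whenever $M\neq\emptyset$. Indeed, if decisive comparisons have positive probability, adding a relative interior point of $\Gamma$ to any $\beta$ strictly lowers $R$.

The decisive comparisons define a margin, and the balanced ones define a reduced problem:
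$$
\gamma(\beta)=\min_{x\in S}\beta^\top x,\qquad \Sigma=\mathbb E[xx^\top\mathbf 1_T(x)],\qquad Q=\operatorname*{arg\,min}_{\beta\in K}\mathbb E[\ell(\beta^\top x)\mathbf 1_T(x)].
$$
The set $Q$ is a nonempty polyhedron (Lemma 1). Exactly one of three regimes occurs.

- *Zero temperature:* $S\ne\emptyset$. This is complete or partial separation.
- *Finite temperature:* $S=\emptyset$ and $Q\ne\{0\}$.
- *Infinite temperature:* $S=\emptyset$ and $Q=\{0\}$.

### 3.3 The Cost of a Support

For $J\subseteq\{1,\dots,L\}$, define
$$
f(J)=\operatorname{rank}(\Sigma_{JJ})-s|J|.
$$
At finite temperature, let $\mathcal J$ be the family of supports of nonzero points of $Q$. At zero temperature, keep only those supports that contain $\operatorname{supp}w$ for some $w\in\Gamma$ with $\gamma(w)>0$. In both cases $\mathcal J$ is nonempty by Lemma 1.

Let $f^*=\min_{\mathcal J}f$, and let $\mathcal J^*$ be the family of minimizers. Define
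$$
k(I)=\max\{k\ge1:\ I\subseteq J_1\subsetneq\dots\subsetneq J_k\text{ for some }J_1,\dots,J_k\in\mathcal J^*\},
$$
with $k(I)=-\infty$ if there is no such chain.

## 4 Results

### 4.1 Limits under Arbitrary Priors

We work in the compact space $\Delta\times[0,\infty]$ of pairs $(w,b)$. Put
$$
\Omega=\{(w,b):b<\infty,\ bw\in M\}\ \cup\ (\Gamma\times\{\infty\}),
$$
and let $\mathcal W$ be the projection of $\Omega$ onto $\Delta$.

**Theorem 1 (Possible limits).** Under Assumption 1, $\Omega$ is nonempty and compact, and $\mathcal W$ is convex.

(a) For every full-support prior, almost surely the posterior mass outside any neighborhood of $\Omega$ decays exponentially in $n$, and $\operatorname{dist}(\widehat w,\mathcal W)\to0$.

(b) For every point of $\Omega$ there is a full-support prior whose posterior concentrates almost surely at that point.

Hence $\widehat w$ has the same almost-sure limit under all full-support priors if and only if $\mathcal W$ is a single point.

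**The BPM theorem is a special case.** Under the hypotheses of Shen et al., $M$ is a single nonzero point and $\Gamma$ is empty, so $\Omega$ is a single point. The criterion also covers cases that they exclude. If $z=\operatorname{sign}(w^{\star\top}d)$ for some $w^\star\in\Delta$ and the contrasts charge every open cone, then $M=\emptyset$ and $\Gamma=\{w^\star\}$. Thus $\widehat w\to w^\star$ under every full-support prior.

### 4.2 Selection under the BPM Prior

**Theorem 2 (Posterior selection).** Suppose Assumptions 1 and 2 hold and the prior is (1). Define a speed $a_n$ and a score $\Phi$ on $\Delta$ as follows, with $\Phi=-\infty$ wherever no value is given.

(i) *Zero temperature.* Let $a_n=\log\log n$. For $w\in\Gamma$ with $\gamma(w)>0$, let
$$
\Phi(w)=\frac{\log\gamma(w)}{v}+\max\big\{k(I)-f(I):\ I=\operatorname{supp}u,\ u\in\Gamma,\ I\supseteq\operatorname{supp}w\big\}.
$$

(ii) *Finite temperature.* Let $a_n=\log\log n$. For $w$ in the closure $W_Q$ of the set of directions of nonzero points of $Q$, let $\Phi(w)=k(\operatorname{supp}w)$.

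(iii) *Infinite temperature.* Let $a_n=\log n$. Here $\mu=\mathbb Ex$ has no positive coordinate. If all its coordinates are negative, let $\Phi(w)=-v^{-1}\log(-\mu^\top w)$. Otherwise let $\Phi(w)=-(4v)^{-1}\log(w^\top\Sigma w)$ on the face $\{\mu^\top w=0\}$.

Then $\Phi$ is upper semicontinuous with a finite maximum. Almost surely, for every Borel set $E\subseteq\Delta$,
$$
\sup_{\operatorname{int}E}\Phi-\max\Phi\le\liminf_n\frac{\log\Pi_n(w\in E)}{a_n}\le\limsup_n\frac{\log\Pi_n(w\in E)}{a_n}\le\sup_{\overline E}\Phi-\max\Phi ,
$$
where the interior is relative to $\Delta$. In particular, the posterior concentrates on $\operatorname{arg\,max}\Phi$. If the maximizer is unique, then $\widehat w$ converges to it and $U\to0$ almost surely.

**Interpretation.** At zero temperature, selection has two stages. Supports with $f(J)>f^*$ lose by a power of $n$. The survivors then compete through three powers of $\log n$:

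- Fitting the decisive comparisons requires $b\approx\log n/\gamma(w)$, whose prior cost gives the margin term.
- The coordinates that grow with $b$ contribute $-f(I)$.
- The intermediate scales available to the other coordinates contribute $k(I)$.

At infinite temperature no weight vector beats a fair coin. The posterior then prefers the rewards that disagree least with the choices. If some rewards have $\mu_t=0$, it selects their minimum-variance combination.

## 5 Analysis

### 5.1 The Dirichlet Parameter and the Margin

**Margin maximization has a sharp threshold.** The second term of the zero-temperature score is constant when $s$ is large enough, but it can dominate otherwise.

**Proposition 1 (Margin threshold).** Consider the prior (1).

(a) If $s>(L-2)/(L-1)$, then in Theorem 2(i) we have $\Phi=v^{-1}\log\gamma+\text{const}$ on $\{w\in\Gamma:\gamma(w)>0\}$. The posterior therefore concentrates on $\operatorname{arg\,max}_\Gamma\gamma$.

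(b) If $s\le(L-2)/(L-1)$, there is a full-rank finite pool with $\|d\|_\infty=1$ for which $\Gamma$ is a nondegenerate segment and $\widehat w$ converges almost surely to the unique *minimizer* of $\gamma$ on $\Gamma$.

Both sides of the threshold occur among the priors of Shen et al. Their story-generation prior ($L=16$, $s\approx0.991$) lies above it. Their summarization ($L=29$, $s\approx0.199$) and captioning ($L=21$, $s\approx0.247$) priors lie below it.

### 5.2 The Temperature Prior and Posterior Uncertainty

**Vanishing uncertainty does not imply identification.** Consider a finite pool labeled by $z=\operatorname{sign}(w^{\star\top}d)$, without ties. Then $\Sigma=0$, and $\Phi=v^{-1}\log\gamma+\text{const}$ on $\{\gamma>0\}$ for every $s$. All weights in this open set produce the same labels. Nevertheless $U\to0$ whenever the margin has a unique maximizer, which need not be $w^\star$.

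**The tail of the temperature prior causes this collapse.** The next result needs neither a finite pool nor a Dirichlet prior.

**Proposition 2 (Temperature tails).** Suppose Assumption 1 holds. Let $\gamma(w)$ be the minimum of $w^\top x$ over the support of $P(\cdot\mid x\ne0)$, and suppose $\max_\Delta\gamma>0$. Give $w$ a full-support prior $\Pi_w$. Let $b$ be independent of $w$, with a tail $\bar G(t)=\Pi(b>t)>0$ that satisfies $\bar G(ct)/\bar G(t)\to c^{-\alpha}$ as $t\to\infty$ for all $c>1$. Almost surely:

(a) if $0<\alpha<\infty$, the posterior of $w$ converges in total variation to the law proportional to $\max(\gamma(w),0)^\alpha\,\Pi_w(dw)$;

(b) if $\alpha=\infty$, it concentrates on $\operatorname{arg\,max}\gamma$.

A polynomial tail thus keeps mass throughout $\{\gamma>0\}$. The lognormal prior has $\alpha=\infty$.

### 5.3 Scope

**Infinitely many decisive comparisons can prevent convergence.** Without Assumption 2, even the prior (1) need not select a limit.

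**Proposition 3 (Oscillation).** For $L=2$ and the prior (1), there is a full-rank law $P$ such that, under i.i.d. sampling, both vertices of $\Delta$ are almost surely limit points of $\widehat w$.

**The results are asymptotic.** We keep $L$ and $P$ fixed. Since $\log\log n$ grows very slowly, Theorem 2 should not be read as a numerical prediction at a few hundred comparisons. When $\Phi$ has several maximizers, we prove concentration on that set and do not assert that $\widehat w$ converges.

## 6 Conclusion

BPM's posterior can be analyzed without a rank condition or a finite minimizer. The distribution of comparisons determines a convex set of possible limits, and the prior chooses within it. For the Dirichlet–lognormal prior and any finite pool, this choice is governed by an explicit score. The score shows when the merge coefficients maximize the margin, and when a small reported uncertainty comes from the prior.

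## Appendix A. Derivations

### A.1 Notation

Statements about the sample hold almost surely for all large $n$. We use only countably many instances of Assumption 1, so one null set suffices. Positive constants $c,C$ may depend on $P$, the prior, the sample path, and objects declared fixed, but not on $n$, $\varepsilon$, or $b$. We write $a_-=\max(-a,0)$ and
$$
\kappa=\log\log n,\qquad \varepsilon_\pm=\kappa^{\pm1}n^{-1/2}.
$$

We use the error bound of Hoffman (1952). For each matrix $A$ there is a constant $C$ such that, for every $y$ with $\{u\ge0:Au=y\}\neq\emptyset$, each $u\ge0$ lies within $C|Au-y|$ of that set.

### A.2 Possible Limits

**Proof of Theorem 1.**

*Geometry.* Since $\ell(a)\ge a_-$, any $bw\in M$ satisfies $b\,\mathbb E(w^\top x)_-\le\log2$. Hence $\Omega$ is closed. If $0\in M$, then $\mathcal W=\Delta$. Otherwise $\mathcal W$ consists of $\Gamma$ and the directions of $M$. This set is convex, because $M$ and $\Gamma$ are convex and adding a nonnegative multiple of a point of $\Gamma$ does not increase $R$.

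*Concentration.* The functions $F_n/n$ and $n^{-1}\sum_i(w^\top x_i)_-$ are 1-Lipschitz, so they converge to their population versions uniformly on compact sets.

Let $E$ be a closed set disjoint from $\Omega$. The function $\mathbb E(w^\top x)_-$ is positive on $E\cap\{b=\infty\}$. By compactness it is at least $2c$ on $E\cap\{b\ge b_0\}$ for some $b_0$. There $F_n(bw)\ge ncb$, and we enlarge $b_0$ so that $cb_0>\inf R$. On the compact set $E\cap\{b\le b_0\}$ we have $R(bw)>\inf R$. Thus $F_n/n\ge\inf R+3\eta$ on $E\cap\{b<\infty\}$ for some $\eta>0$.

On some nonempty bounded open subset of $K\setminus\{0\}$ we have $F_n/n\le\inf R+2\eta$, and this set has positive prior mass. Hence $\Pi_n(E)\le Ce^{-n\eta}$. This proves (a). It also shows that $\Omega\ne\emptyset$, since otherwise $E$ could be the whole space.

*Every point is a limit.* By strict convexity of $\ell$, any $\beta,\beta'\in M$ satisfy $(\beta-\beta')^\top x=0$ almost surely. Since $P\ne\delta_0$, the set $M$ lies in a hyperplane.

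Fix $(w,b)\in\Omega$. Choose nonzero $\beta_k\notin M$ with $R(\beta_k)\to\inf R$ and $(\beta_k/|\beta_k|,|\beta_k|)\to(w,b)$. For $b<\infty$, perturb $(b+1/k)w$. For $b=\infty$, add large multiples of $w$ to a minimizing sequence and perturb.

Let $(\theta_j)$ be dense in $K\setminus(M\cup\{0\})$, and choose $k_j$ with $R(\beta_{k_j})<R(\theta_j)$. Then $Y_j=\sup_n\exp(F_n(\beta_{k_j})-F_n(\theta_j))$ is almost surely finite. Pick $0<c_j\le2^{-j}$ with $\Pr(c_j2^{k_j}Y_j>2^{-j})\le2^{-j}$, and take the full-support prior
$$
\Pi\propto\sum_k2^{-k}\delta_{\beta_k}+\sum_jc_j\delta_{\theta_j}.
$$
The posterior mass of each term tends to zero, because some $\beta_k$ has smaller risk. The mass of the $j$th term of the second sum is at most $c_j2^{k_j}Y_j$ for all $n$. These bounds are summable by the Borel–Cantelli lemma, so the mass of the entire second sum tends to zero. The posterior therefore moves along $\beta_k$ with $k\to\infty$, which proves (b). ∎

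### A.3 The Balanced Likelihood

Assumption 2 and the prior (1) are in force in Appendices A.3–A.5. Let $A$ be the orthogonal projection onto the range $V$ of $\Sigma$. Almost every balanced $x$ lies in $V$, and the columns of $A$ indexed by $J$ have rank $\operatorname{rank}(\Sigma_{JJ})$. Put $Q_\infty=K\cap\ker A$, so that
$$
\Gamma=\{w\in\Delta\cap Q_\infty:\ w^\top x\ge0\text{ for all }x\in S\}.
$$

**Lemma 1 (Reduced problem).** If $S\ne\emptyset$, some $\bar w\in\Gamma$ has $\gamma(\bar w)>0$. There is $y^\circ\in A(K)$ with $Q=\{\beta\in K:A\beta=y^\circ\}$. The gradient $g$ of the reduced loss is constant on $Q$, lies in $V$, is nonnegative, and satisfies $g^\top\beta=0$ on $Q$.

*Proof.* Each $x\in S$ has $w^\top x>0$ for some $w\in\Gamma$, and averaging gives $\bar w$. If $S=\emptyset$, put $\bar w=0$.

Suppose $u\in K$ has $u^\top x\ge0$ for almost every balanced $x$. For large $t$, the vector $u+t\bar w$ is zero or has its direction in $\Gamma$. Hence $Au=0$. It follows that every nonzero $y$ in the closed cone $A(K)$ has $\mathbb E[(y^\top x)_-\mathbf 1_T]>0$.

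The reduced loss depends only on $A\beta$. It is therefore coercive on $A(K)$, and it is strictly convex on $V$. So it has a unique minimizer $y^\circ$ on $A(K)$. Its gradient lies in $V$, and the other claims about $g$ are the first-order conditions on $K$. ∎

Define $H=\{t:g_t>0\}$ and
$$
G_n(\beta)=\sum_{i\le n:\,x_i\in T}\ell(\beta^\top x_i),\qquad \mathcal T(\varepsilon)=\{\beta\in K:|A\beta-y^\circ|\le\varepsilon,\ g^\top\beta\le\varepsilon^2\}.
$$
Both $G_n(\beta)$ and $g^\top\beta$ depend only on $A\beta$.

**Lemma 2 (Localization).** The minimum $G_n^*$ of $G_n$ over $K$ is attained at some $\hat\beta\in\mathcal T(\varepsilon_+)$. Moreover:

(a) for $\varepsilon_+\le\varepsilon\le1$, we have $G_n\ge G_n^*+cn\varepsilon^2$ on $K\setminus\mathcal T(\varepsilon)$;

(b) if $|Ah|\le\varepsilon_-$ and $g^\top h\le\varepsilon_-^2$, then $G_n(\hat\beta+h)\le G_n^*+C$.

*Proof.* Fix $q\in Q$. The vector $\nabla G_n(q)-ng$ lies in $V$ and is $O(\sqrt{n\kappa})$ by Assumption 1. On $V$, the Hessian of $G_n$ is at most $Cn$ everywhere, and at least $cn$ where $\delta:=|A\beta-y^\circ|\le1$. By convexity,
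$$
G_n(\beta)-G_n(q)\ge ng^\top\beta-C\sqrt{n\kappa}\,\delta+cn\,\delta\min(\delta,1).
$$
We have $n\varepsilon\ge\kappa\sqrt n\gg\sqrt{n\kappa}$. So the right side is at least $c'n\varepsilon^2$ if $\delta>\varepsilon$, and also if $\delta\le\varepsilon$ and $g^\top\beta>\varepsilon^2$. Since $A(\mathcal T(\varepsilon_+))$ is compact, attainment and (a) follow.

Next, $\nabla G_n(\hat\beta)-ng$ lies in $V$ and is $O(\kappa\sqrt n)$. The increment in (b) is therefore at most $Cn\varepsilon_-^2+C\kappa\sqrt n\,\varepsilon_-\le C$. ∎

### A.4 Prior Volumes

In the coordinates $\beta$, the prior is $\Pi(d\beta)=\pi(|\beta|)\,\nu(d\beta)$, where
$$
\nu(d\beta)=\prod_t\beta_t^{s-1}\,d\beta,\qquad \pi(b)\propto b^{-Ls}e^{-(\log b-m)^2/(2v)}.
$$
Put $\lambda=s(L+|H|)+f^*$.

**Lemma 3 (A gap between scales identifies a support).** There is $C_0$ with the following property. Let $\varepsilon\le\min(r,1)$ and $\beta\in\mathcal T(\varepsilon)$. Suppose $\beta_t\ge C_0r$ for $t\in J$ and $\beta_t\le r$ for $t\notin J$.

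(a) If $r\ge1$, then $J$ is the support of a point of $Q_\infty$.

(b) If $r\le1/C_0$, then $J$ is the support of a point of $Q$. At zero temperature, if also $\gamma(\beta)\ge C_0$, then $J\in\mathcal J$.

*Proof.* Let $\beta^J$ be $\beta$ with its coordinates outside $J$ set to zero. Then $|A\beta^J-y^\circ|\le Cr$.

In case (a), $|A\beta^J|\le Cr$. Hoffman's bound for the columns in $J$ gives a point of $Q_\infty$ supported in $J$ and within $Cr$ of $\beta^J$. For large $C_0$ its support is all of $J$.

In case (b), there are finitely many closed cones generated by sets of columns of $A$. So for large $C_0$, the point $y^\circ$ lies in the cone generated by the columns in $J$. As before, we obtain $q\in Q$ with support $J$ and $|q-\beta|\le Cr$. Since $Aq=y^\circ$, Hoffman's bound also gives $u\in Q_\infty$ supported in $J$ with $|u-q|\le C$. The margin is 1-Lipschitz, so $\gamma(u)\ge\gamma(\beta)-C>0$. Thus $u/|u|$ lies in $\Gamma$ and has positive margin. ∎

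Fix $w^0\in\Delta$ with support $I_0$, and let $O_0=\{w\in\Delta:w_t\ge w_t^0/2\text{ for all }t\}$. Let $E(\varepsilon,b)$ be the set of $\beta\in\mathcal T(\varepsilon)$ with $b\le|\beta|\le2b$ and direction in $O_0$. At zero temperature, also require $\gamma(\beta)\ge C_0$. For a small constant $c_0>0$, put
$$
\psi_\varepsilon(I)=\begin{cases}(\log(2/\varepsilon))^{k(I)-1}&\text{if }k(I)\ge1,\\ \varepsilon^{c_0}&\text{if }k(I)=-\infty.\end{cases}
$$

**Lemma 4 (Upper volume bound).** There is $\varepsilon_0\in(0,1)$ such that the following holds for $\varepsilon=2^{-N}\le\varepsilon_0$ with $N$ an integer. At finite temperature, for all $b>0$,
$$
\nu(E(\varepsilon,b))\le C\varepsilon^\lambda(b+1/b)^C\,\psi_\varepsilon(I_0).
$$
At zero temperature, for all large $b$,
$$
\nu(E(\varepsilon,b))\le C\varepsilon^\lambda(\log b)^L\max_I\,b^{-f(I)}\psi_\varepsilon(I).
$$
Here $I\supseteq I_0$ ranges over supports of points of $Q_\infty$, and an empty maximum is zero.

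*Proof.*

*One box.* Partition $K$ into boxes whose $t$th side is either $[0,\rho_t]$ with $\rho_t=\varepsilon$, or $(\rho_t/2,\rho_t]$ with $\rho_t>\varepsilon$ a power of two. A box is determined by the decreasing sequence of sets
$$
J^{(j)}=\{t:\rho_t>2^j\},\qquad j\ge-N.
$$
Choose $B\subseteq J^{(-N)}$ such that, for every $j$, the set $B\cap J^{(j)}$ indexes a basis of the columns of $A$ in $J^{(j)}$.

Once the coordinates outside $B$ are fixed, the constraint $|A\beta-y^\circ|\le\varepsilon$ confines $\beta_B$ to Lebesgue measure $C\varepsilon^{|B|}$. For $t\in H$ we also have $\beta_t\le\varepsilon^2/g_t\le\varepsilon$, if $\varepsilon_0$ is small. So the part of the box in $\mathcal T(\varepsilon)$ has $\nu$-measure at most
$$
C\varepsilon^{s|H|}\prod_t\rho_t^s\prod_{t\in B}\frac{\varepsilon}{\rho_t}=C\varepsilon^{s(L+|H|)}\prod_{j\ge-N}2^{-f(J^{(j)})}.\tag{2}
$$
The equality holds because $\log_2(\rho_t/\varepsilon)$ counts the levels $j$ with $t\in J^{(j)}$.

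From now on consider only boxes that meet $E(\varepsilon,b)$. Call a run of levels $j_1\le j\le j_2$ *long* if $J^{(j)}$ is constant on it and $2^{j_2-j_1}\ge C_0$. Lemma 3 applies to a long run with $r=2^{j_1}$.

*The small scales.* Let $-N\le j_*\le0$, let $N'=N+j_*$, and let $I\ne\emptyset$. Sum over those sequences $(J^{(j)})_{-N\le j<j_*}$ that occur and whose members all contain $I$. We claim that
$$
\sum\ \prod_{-N\le j<j_*}2^{-f(J^{(j)})}\le C\,2^{-f^*N'}\psi_{2^{-N'}}(I).\tag{3}
$$
Such a sequence is a chain of distinct sets together with run lengths that sum to $N'$. There are finitely many chains, so fix one and factor out $2^{-f^*N'}$.

By Lemma 3(b), a set outside $\mathcal J$ has bounded run length. A set in $\mathcal J\setminus\mathcal J^*$ contributes a factor that decays geometrically in its run length. A set in $\mathcal J^*$ contributes $1$.

Suppose the chain has $p\ge1$ members in $\mathcal J^*$. Then $p\le k(I)$. Given the other run lengths, there are at most $(N'+1)^{p-1}$ choices for theirs, so the sum is at most $C(N'+1)^{k(I)-1}$. If $p=0$, the sum is at most $C(N'+1)^L2^{-cN'}\le C2^{-c_0N'}$. This proves (3).

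*Finite temperature.* With $c=\min_{t\in I_0}w_t^0/2$, we have $J^{(j)}\supseteq I_0$ when $2^j<cb$, and $J^{(j)}=\emptyset$ when $2^j\ge4b$. Take
$$
j_*=\max\big(-N,\min(0,\lfloor\log_2(cb)\rfloor)\big).
$$
Both $|j_*|$ and the number of levels $j\ge j_*$ with $2^j<4b$ are $O(1+|\log b|)$. Summing (2) over the choices at these levels therefore costs at most $C(b+1/b)^C$. So does replacing $N'$ by $N$ in (3), applied with $I=I_0$. This gives the first bound.

*Zero temperature.* Take $j_*=0$. There are at most $C(\log b)^L$ sequences $(J^{(j)})_{j\ge0}$. Fix one. All but boundedly many of the levels $0\le j<\log_2(cb)$ lie in long runs within that range. By Lemma 3(a), the sets on these runs are supports of points of $Q_\infty$, and they contain $I_0$.

Let $I$ minimize $f$ among these sets. Then $\prod_{j\ge0}2^{-f(J^{(j)})}\le Cb^{-f(I)}$. Every set at a negative level contains $I$, so (3) gives the second bound. ∎

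**Lemma 5 (Lower volume bound).** Fix $\delta>0$, a chain $J_1\subsetneq\dots\subsetneq J_k$ in $\mathcal J^*$, a point $q\in Q$ with support $J_1$, and $u\in Q_\infty$ with support $I\subseteq J_1$. We allow $u=0$. For all $b\ge1$,
$$
\nu\{\beta\in K:\ |\beta-q-bu|\le\delta b,\ G_n(\beta)\le G_n^*+C\}\ \ge\ \kappa^{-C}n^{-\lambda/2}(\log n)^{k-1}b^{-f(I)}.
$$

*Proof.*

*Centers.* Choose $q^i\in Q$ with support $J_i$, and a small constant $\eta$. For integer powers $\theta_2>\dots>\theta_k$ of $\eta$ lying in $[n^{-1/4},\eta]$, put
$$
p=q+bu+\sum_{i=2}^k\theta_i(q^i-q)\in Q.
$$
The coordinates of $p$ are of order $b$ on $I$, of order $1$ on $J_1\setminus I$, and of order $\theta_i$ on $J_i\setminus J_{i-1}$. They vanish elsewhere. The implied constants do not depend on $\eta$. Also $H\cap J_k=\emptyset$ by Lemma 1.

Hoffman's bound gives $\tilde p\in K$ with $A\tilde p=A\hat\beta$ and $|\tilde p-p|\le C\varepsilon_+$. Since $g^\top\tilde p=g^\top\hat\beta\le\varepsilon_+^2$, we have $\tilde p_t\le C\varepsilon_+^2$ for $t\in H$.

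*A cell at each center.* Choose $B\subseteq J_k$ whose intersection with each of $I,J_1,\dots,J_k$ indexes a basis of the corresponding columns of $A$. For $t\in J_k\setminus B$, let $h^t\in\ker A$ be $e_t$ minus the expansion of column $t$ in the basis $B$. Its support lies in the first of $I,J_1,\dots,J_k$ that contains $t$. Hence $p_{t'}\ge cp_t$ for all $t'\in\operatorname{supp}h^t$.

The cell consists of the points $\tilde p+h$, where
$$
h=\sum_{t\in J_k\setminus B}\alpha_th^t+\sum_{t\notin J_k\setminus B}\alpha_te_t,\qquad \alpha_t\in[c_1l_t/2,\,c_1l_t].
$$
Here $l_t=p_t$ on $J_k\setminus B$, $l_t=\varepsilon_-^2$ on $H$, and $l_t=\varepsilon_-$ otherwise. The map $\alpha\mapsto h$ has determinant one.

For small $c_1$ we have $|Ah|\le\varepsilon_-$ and $g^\top h\le\varepsilon_-^2$. Lemma 2(b) then gives $G_n(\tilde p+h)=G_n(\hat\beta+h)\le G_n^*+C$. For small $c_1$ and $\eta$, the cell lies within $\delta b$ of $q+bu$.

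*Measure of a cell.* The coordinates of a point in the cell lie in $[p_t/2,2p_t]$ on $J_k$, in $[c\varepsilon_-^2,C\varepsilon_+^2]$ on $H$, and in $[c\varepsilon_-,C\varepsilon_+]$ elsewhere. So the cell has $\nu$-measure at least
$$
\kappa^{-C}n^{-s(L-|J_k|+|H|)/2}\prod_{t\in J_k}p_t^s\prod_{t\in B}\frac{n^{-1/2}}{p_t}\ \ge\ \kappa^{-C'}n^{-\lambda/2}\,b^{-f(I)}\prod_{i=2}^k\theta_i^{f(J_{i-1})-f(J_i)}.
$$
The last product equals one, since every $f(J_i)=f^*$.

*Counting cells.* For small $\eta$, different values of $\theta_i$ give disjoint ranges for any coordinate in $J_i\setminus J_{i-1}$. The cells are therefore disjoint, and there are at least $c(\log n)^{k-1}$ of them. ∎

### A.5 Posterior Selection

The infinite-temperature case uses a coarse form of the known asymptotics of the lognormal Laplace transform (Asmussen et al., 2016). We include a short proof.

**Lemma 6.** Let $\log Y\sim\mathcal N(m',v')$ and $\Psi(t)=\mathbb Ee^{-tY}$. As $t\to\infty$, for fixed $a>0$,
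$$
\log\frac{\Psi(at)}{\Psi(t)}=-\frac{\log a+o(1)}{v'}\log t,\qquad \log\Psi(t)\sim-\frac{\log^2t}{2v'}.
$$

*Proof.* Let $\mathbb E_t$ denote expectation after tilting by $e^{-tY}$, and put $\zeta=-t\Psi'(t)/\Psi(t)=\mathbb E_t[tY]$. Gaussian integration by parts gives
$$
v'\zeta=m'+\log t-\mathbb E_t\log(tY).
$$
By Jensen's inequality, $\mathbb E_t\log(tY)\le\log\zeta$. In the other direction,
$$
\mathbb E_t(\log tY)_-\le e\,\mathbb E[(\log tY)_-\mid tY\le1]=O(1),
$$
because the mean overshoot in a Gaussian tail is bounded. Hence $\zeta\sim(\log t)/v'$. Integrating in $\log t$ gives both claims. ∎

**Proof of Theorem 2.**

Nearby weight vectors have supports containing that of $w$, and $k$ is nonincreasing under inclusion. This gives upper semicontinuity in (i) and (ii). Each member of $\mathcal J^*$ supplies a point where $\Phi$ is finite. In (iii), $\mu=-2g\le0$, and $Q_\infty=\{0\}$ gives $w^\top\Sigma w>0$ on $\Delta$. So both properties hold there too.

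*Reduction to local bounds.* Put $Z_n(O)=\int_{w\in O}e^{-F_n}d\Pi$. We find normalizers $D_n$ for which $L_n(O)=a_n^{-1}\log(Z_n(O)/D_n)$ satisfies, at every $w^0\in\Delta$,
$$
\inf_O\limsup_nL_n(O)\le\Phi(w^0)\le\inf_O\liminf_nL_n(O).\tag{4}
$$
Here $O$ ranges over neighborhoods of $w^0$. A finite cover then gives the upper bound for closed sets, and the lower bound for open sets is immediate. In particular $L_n(\Delta)\to\max\Phi$, and dividing by $Z_n(\Delta)$ proves the theorem.

*From volumes to integrals.* Let $\varepsilon_1\in[\varepsilon_+,2\varepsilon_+)$ be a power of two. By Lemma 2(a), for any measurable $\mathcal A\subseteq K$,
$$
\int_{\mathcal A}e^{G_n^*-G_n}d\Pi\le\Pi(\mathcal A\cap\mathcal T(\varepsilon_1))+\sum_{j\ge1:\ 2^j\varepsilon_1\le\varepsilon_0}e^{-c4^j\kappa^2}\,\Pi(\mathcal A\cap\mathcal T(2^j\varepsilon_1))+e^{-cn}.\tag{5}
$$
For $\varepsilon=2^j\varepsilon_1$ we have
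$$
\varepsilon^\lambda\psi_\varepsilon(I)\le2^{Cj}\kappa^Cn^{-\lambda/2}\psi_{1/\sqrt n}(I).
$$
Thus (5) lets us use the bounds of Lemma 4 at $\varepsilon=n^{-1/2}$, at the cost of a factor $\kappa^C=(\log n)^{o(1)}$ and an additive $e^{-cn}$. A set with $k(I)=-\infty$ carries a negative power of $n$, so its exponent at speed $\log\log n$ is $-\infty$.

*Zero temperature: upper bound.* Take $D_n=e^{-G_n^*}n^{-\lambda/2}\pi(\log n)/\log n$. Each point of $S$ appears at least $cn$ times, so
$$
cn\,\ell(\gamma(\beta))\le F_n(\beta)-G_n(\beta)\le n\,\ell(\gamma(\beta)).\tag{6}
$$
The function $\pi$ is eventually decreasing and satisfies $\pi(2b)/\pi(b)\to0$ as $b\to\infty$. For fixed $a>0$,
$$
\pi(a^{-1}\log n)/\pi(\log n)=(\log n)^{(\log a)/v+o(1)}.\tag{7}
$$

Fix $a>\max(\gamma(w^0),0)$. Choose $\eta\in(0,1)$ and a neighborhood $O\subseteq O_0$ on which $\gamma\le(1-\eta)a$. Suppose $\beta$ has its direction in $O$, and either $|\beta|<a^{-1}\log n$ or $\gamma(\beta)<C_0$. Then $F_n-G_n\ge cn^\eta$ by (6), so this region has exponent $-\infty$.

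Cover the rest by the shells $b\le|\beta|\le2b$ with $b=2^ja^{-1}\log n$, $j\ge0$, and apply (5) and Lemma 4. Since $\pi(2b)/\pi(b)\to0$, the sum of the resulting bounds is dominated by its first term. By (7),
$$
\limsup_nL_n(O)\le\frac{\log a}{v}+\max_I\{k(I)-f(I)\},
$$
where $I\supseteq I_0$ ranges over supports of points of $Q_\infty$ and an empty maximum is $-\infty$. There are three cases.

- If $\gamma(w^0)\le0$, let $a\downarrow0$ to obtain $-\infty$.
- If $Aw^0\ne0$, shrink $O$ so that $|Aw|\ge c$ on it. The shells then miss $\mathcal T(\varepsilon_0)$, and (5) gives $-\infty$.
- Otherwise $w^0\in\Gamma$ and $\gamma(w^0)>0$. If $u\in Q_\infty$ has support $I\supseteq I_0$, then for small $t>0$ the direction of $w^0+tu$ lies in $\Gamma$ and has support $I$. So the maximum is the one in $\Phi(w^0)$, and we let $a\downarrow\gamma(w^0)$.

*Zero temperature: lower bound.* Suppose $\Phi(w^0)$ is finite, let $I$ attain the maximum defining it, and let $O$ be an open neighborhood of $w^0$. By convexity of $\Gamma$, there are points $w\in\Gamma\cap O$ with support $I$ arbitrarily close to $w^0$.

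Apply Lemma 5 with $u=w$, a chain of length $k(I)$, a small $\delta$, and $b=\log n/(\gamma(w)-2\delta)$. The resulting points satisfy $|\beta-bw|\le2\delta b$. Their directions lie in $O$, and $\gamma(\beta)\ge\log n$. By (6), $F_n\le G_n^*+C$ on them. Hence
$$
\liminf_nL_n(O)\ge\frac1v\log\frac{\gamma(w)-2\delta}{1+2\delta}+k(I)-f(I).
$$
Letting $\delta\downarrow0$ and then $w\to w^0$ proves (4).

*Finite temperature: upper bound.* Now $F_n=G_n$. Take $D_n=e^{-G_n^*}n^{-\lambda/2}/\log n$. The series $\sum_b(b+1/b)^C\sup_{[b,2b]}\pi$, taken over all powers of two, converges. So (5) and Lemma 4 give $\limsup_nL_n(O_0)\le k(I_0)$.

If $w^0\notin W_Q$, choose $O$ at positive distance from $W_Q$. Every $\beta$ with direction in $O$ then satisfies $\operatorname{dist}(\beta,Q)\ge c|\beta|$. If also $\beta\in\mathcal T(n^{-1/4})$, Hoffman's bound gives $|\beta|\le Cn^{-1/4}$, an event of prior probability at most $e^{-c\log^2n}$. Outside $\mathcal T(n^{-1/4})$ we have $G_n\ge G_n^*+c\sqrt n$. Thus $L_n(O)\to-\infty$.

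*Finite temperature: lower bound.* Suppose $w^0\in W_Q$ and $k(I_0)\ge1$. Take a chain attaining $k(I_0)$ and a point $q^1\in Q$ with support $J_1$.

Write $w^0=\lim_j\beta_j/|\beta_j|$ with $\beta_j\in Q$, and pass to a subsequence along which $|\beta_j|$ converges in $[0,\infty]$. If the limit is positive and finite, $w^0$ is the direction of some $\beta\in Q$, and we put $q=(1-\eta)\beta+\eta q^1$. Otherwise $Aw^0=\lim_jy^\circ/|\beta_j|=0$, where a zero limit of $|\beta_j|$ forces $y^\circ=0$. We then put $q=q^1+w^0/\eta$.

For small $\eta$, the point $q\in Q$ has support $J_1$ and its direction lies in the interior of $O$. Lemma 5 with $u=0$, $b=1$ and a small $\delta$ gives $\liminf_nL_n(O)\ge k(I_0)$.

*Infinite temperature: expansion.* Here $\Omega=\Delta\times\{0\}$. By the proof of Theorem 1(a), for each $\delta>0$ we have $F_n-n\log2\ge cn$ on $\{b\ge\delta\}$. This region contributes at most $e^{-cn}$ to $2^nZ_n$ and to each comparison integral below, which is negligible by Lemma 6. For $b\le\delta$ we use
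$$
F_n(\beta)-n\log2=-\tfrac12\sum_i\beta^\top x_i+\sum_i\log\cosh(\beta^\top x_i/2),\tag{8}
$$
together with $\log\cosh(a/2)=a^2/8+O(a^4)$.

*All coordinates of $\mu$ negative.* For any $\eta>0$ and small $\delta$, expression (8) lies between the two values $(1\pm\eta)nb(-\mu^\top w)/2$, uniformly in $w$. Let $\Psi$ be the Laplace transform of $b$. Lemma 6 gives (4) with $D_n=2^{-n}\Psi(n/2)$.

*Some coordinate of $\mu$ zero.* Put $\rho=\sum_{t\in H}w_t$ and $\sigma=s|H|$. In the linear term of (8), the coordinates in $H$ contribute between $cnb\rho$ and $Cnb\rho$. The others contribute at most $Cb\sqrt{n\kappa}\le\eta nb^2+C_\eta\kappa$ in absolute value. For small $\delta$, the second sum lies between the two values $nb^2(w^\top\Sigma w/8\pm\eta)$.

Let $w^0$ have $\rho=0$. If $H\neq\emptyset$, then under the Dirichlet prior $\rho\sim\operatorname{Beta}(\sigma,sL-\sigma)$, independently of $(w_t/(1-\rho))_{t\notin H}$. Let $O$ be a small product neighborhood in these two variables. Then
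$$
\mathbb E_\Pi[e^{-t\rho}\mathbf 1_O]\asymp\min(1,t^{-\sigma}),\qquad t>0,
$$
and this is also true when $H=\emptyset$. Up to factors $e^{O(\kappa)}=n^{o(1)}$, the quantity $2^nZ_n(O)$ therefore lies between the values of
$$
\mathbb E_\Pi\big[\min(1,(nb)^{-\sigma})\,e^{-tb^2}\big]\quad\text{at}\quad t=n\big(w^{0\top}\Sigma w^0/8\pm3\eta\big).\tag{9}
$$

Reweighting the law of $b$ by $b^{-\sigma}$ gives a lognormal law with the same $v$. Let $\widetilde\Psi$ be the Laplace transform of $b^2$ under this law. The log-variance of $b^2$ is $4v$, so $\log\widetilde\Psi(t)\sim-\log^2n/(8v)$ at the values in (9). The event $b<1/n$ has reweighted log-probability asymptotic to $-\log^2n/(2v)$, so it is negligible. Hence (9) is asymptotic to a constant times $n^{-\sigma}\widetilde\Psi(t)$. Applying Lemma 6 and letting $\eta\downarrow0$ gives (4) with $D_n=2^{-n}n^{-\sigma}\widetilde\Psi(n/8)$.

Finally, let $w^0$ have $\rho>0$. Then (8) is at least $cnb$ near $w^0$, so
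$$
2^nZ_n(O)\le\Psi(cn)+e^{-cn}=\exp\big(-(1+o(1))\log^2n/(2v)\big).
$$
Comparing with $D_n$ gives $L_n(O)\to-\infty$. ∎

### A.6 The Margin Threshold

**Proof of Proposition 1.**

*Above the threshold.* Let $J\subsetneq J'$ be the supports of two nonzero points of $Q$, or of two points of $\Gamma$. Put $j=|J'\setminus J|\le L-1$. The difference of the two points lies in $\ker A$ and is nonzero on $J'\setminus J$. So the rank increases by at most $j-1$ from $J$ to $J'$, and
$$
f(J')-f(J)\le j(1-s)-1<0.
$$
By convexity, $Q$ and $\Gamma$ each have a largest support. Thus $\mathcal J^*$ consists of the largest support in $Q$. Since $Q+\Gamma\subseteq Q$, we have $k(I)=1$ for every support $I$ in $\Gamma$. The maximum in $\Phi$ is therefore attained at the largest support in $\Gamma$, whatever $w$ is.

*At or below the threshold.* Here $L\ge3$. Fix $a\in(e^{-v},1)$. Let $P$ be uniform on the vectors
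$$
\pm(e_t-e_{t+1})\quad(1\le t\le L-2),\qquad \mathbf 1,\qquad \mathbf 1-(1-a)e_L.
$$
They span $\mathbb R^L$, and the last two are decisive. We have
$$
\Gamma=\{w\in\Delta:w_1=\dots=w_{L-1}\},\qquad \gamma(w)=1-(1-a)w_L,\qquad Q=Q_\infty.
$$
The family $\mathcal J$ consists of $\{L\}$, $\{1,\dots,L-1\}$, and the full set. Their costs are $-s$, $L-2-(L-1)s$, and $L-2-Ls$.

Below the threshold, $\{L\}$ is the only minimizer, so $\Phi$ is finite only at $e_L$. At the threshold, $\{L\}$ and the full set tie. Then $\Phi(e_L)=v^{-1}\log a+2+s>1+s$, while $\Phi\le1+s$ elsewhere. In both cases $\widehat w\to e_L$, the unique minimizer of $\gamma$ on $\Gamma$. ∎

### A.7 Temperature Tails and Oscillation

**Proof of Proposition 2.**

Discard the comparisons with $x_i=0$, which do not affect the posterior. Put
$$
Y_n(w)=\mathbb E_b\,e^{-F_n(bw)},\qquad y(a,t)=\mathbb E_b\,e^{-t\ell(ab)}.
$$
The function $y$ is increasing in $a$. For $\eta>0$, cover the support of $P(\cdot\mid x\ne0)$ by finitely many balls of positive probability and $\ell_\infty$-diameter at most $\eta$. Each contains at least $cn$ observations. Hence, for all $w$,
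$$
y(\gamma(w),n)\le Y_n(w)\le y(\gamma(w)+\eta,cn).\tag{10}
$$

*Polynomial tails.* For $a,c>0$ and $0<\delta<1$,
$$
e^{-cn^{-\delta}}\,\bar G\Big(\frac{(1+\delta)\log n}{a}\Big)\le y(a,cn)\le\bar G\Big(\frac{(1-\delta)\log n}{a}\Big)+e^{-cn^\delta/2}.
$$
Regular variation gives $\bar G(\log n)\ge(\log n)^{-\alpha-1}$ eventually. So $y(a,cn)/\bar G(\log n)\to a^{-\alpha}$. By (10), $Y_n(w)/\bar G(\log n)$ is uniformly bounded and converges pointwise to $\max(\gamma(w),0)^\alpha$. Dominated convergence proves (a).

*Lighter tails.* Let $0<a<a'<a''$. For large $b$ we have $c\,\ell(ab)\ge\ell(a'b)$, so $y(a,cn)\le y(a',n)+e^{-c'n}$.

Let $\xi$ be a standard exponential variable and put $X_n=\ell^{-1}(\xi/n)$. Then $y(a',n)=\mathbb E\,\bar G(X_n/a')$, and likewise for $a''$. Given $\delta>0$, choose $t_0$ such that $\bar G(t/a')\le\delta\,\bar G(t/a'')$ for $t\ge t_0$. This gives
$$
y(a',n)\le\delta\,y(a'',n)+e^{-n\ell(t_0)}.
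$$
Since $b$ is unbounded, $y(a'',n)=e^{-o(n)}$. Therefore $y(a,cn)/y(a'',n)\to0$.

Put $\gamma^*=\max\gamma$ and take $\eta<\gamma^*/3$. By (10),
$$
\Pi_n(\gamma(w)\le\gamma^*-3\eta)\le\frac{y(\gamma^*-2\eta,cn)}{\Pi_w(\gamma>\gamma^*-\eta)\,y(\gamma^*-\eta,n)}\longrightarrow0.
$$
This proves (b). ∎

**Proof of Proposition 3.**

Let $x^j=4^{-j}(1,\tfrac12)$ for even $j$ and $x^j=4^{-j}(\tfrac12,1)$ for odd $j$. Under any law with support $\{x^1,\dots,x^j\}$, the margin is $\gamma(w)=w^\top x^j$. Its unique maximizer $w^{(j)}$ is a vertex that alternates with $j$. By Proposition 2(b), $\widehat w\to w^{(j)}$ under such a law.

Start with $P_1=\delta_{x^1}$ and $n_0=0$. Given $P_j$, choose $n_j>n_{j-1}$ such that, under $P_j$ and at sample size $n_j$,
$$
\Pr(|\widehat w-w^{(j)}|>1/j)\le2^{-j}.
$$
Then put $p_j=2^{-j}/n_j$ and $P_{j+1}=(1-p_j)P_j+p_j\delta_{x^{j+1}}$.

The laws $P_j$ converge in total variation to a law $P$ that charges every $x^j$, and so has full rank. The distance from $P_j$ to $P$ is at most $2^{1-j}/n_j$. Under $P$, the displayed event therefore has probability at most $3\cdot2^{-j}$. The Borel–Cantelli lemma shows that both vertices are almost surely limit points of $\widehat w$. ∎
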